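# Exploration Efficiency as a Minimax Exponent in Off-Policy Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning can be reduced to supervised learning by letting an exploration agent collect optimal trajectories and fitting a classifier to them. Lin and Zhou (2019) split the cost of this reduction into an exploration efficiency and a learning efficiency. We show that under stochastic dynamics the two do not separate. As in their analysis, the optimal trajectories are exactly those of one deterministic policy in a finite class $\mathcal H$. Our agent is stationary and completes an optimal trajectory with probability at least $p$ from every state on one. After $k$ episodes of the agent, the worst-case failure probability of the best learner is of order $(\log|\mathcal H|/k)^p$.

We then allow $R$ rounds of $k$ episodes. In each episode the learner acts first and may irrevocably hand control to the agent, whose action probabilities it does not see. For fixed $p$ and $R$, and for horizon and $\log|\mathcal H|$ at least polylogarithmic in $k$, we determine the minimax rate up to polylogarithmic factors. Its exponent is $1-(1-p)^R$ at polylogarithmic horizons and $1-(1-p)^{\lceil R/2\rceil}$ at horizons above $k$. We also determine the cost of discarding failed trajectories, and the exponent of random exploration with at most two actions.

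## 1 Introduction

An appealing way to make reinforcement learning (RL) sample-efficient is to avoid estimating values. The off-policy framework behind Ranking Policy Gradient (Lin and Zhou, 2019) does this in two stages. An exploration agent interacts with the environment and stores the trajectories whose return reaches a threshold. A classifier is then trained on the stored state-action pairs.

The analysis of that framework also has two stages. A PAC bound gives the number of independent samples needed from the uniformly optimal policy. The *exploration efficiency* gives the probability of collecting that many distinct optimal samples. The two are joined for random exploration in a deterministic tree, on the grounds that distinct filtered trajectories follow the distribution of the optimal policy. This suggests that any agent with success probability $p$ should cost a factor $1/p$ more than an expert.

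Stochastic dynamics change the picture. The agent succeeds mostly on episodes that happen to be easy for it, while the learned policy has to handle the hard ones too. Filtering therefore biases the training set, even when the agent has a good chance of success from every state. We show that the worst-case cost of this bias is a change of exponent: error $\epsilon$ takes about $\epsilon^{-1/p}\log|\mathcal H|$ episodes. No loss function and no removal of duplicates improves on this.

Lin and Zhou also observe that supervision can help exploration. We determine how much it helps when the learner plays the beginning of an episode and the agent plays the rest. Let $T$ be the horizon, $k$ the number of episodes per round, and $x=\log|\mathcal H|/k$. For fixed $p$ and $r$, and for $T$ and $\log|\mathcal H|$ at least polylogarithmic in $k$, the minimax error after $r$ rounds is given, up to polylogarithmic factors, by

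$$
\Phi_{-1}=\Phi_0=1,\qquad 
\Phi_r=\min\bigl\{x^p\,\Phi_{r-2}^{1-p},\ (Tx)^p\,\Phi_{r-1}^{1-p}\bigr\}. \tag{1}
$$

The learner can spend one round finding where its policy fails and another finding what to do there. Alternatively it can guess the place and lose a factor $T$ in samples. Our lower bound shows that no other strategy does substantially better.

## 2 Related works

**RL as Supervised Learning.** Conditioning on success is known to be biased by lucky transitions (Paster et al., 2022; Brandfonbrener et al., 2022). Russo (2026) identifies the trust-region problem that it solves. He bounds the effect of estimation error through an occupancy ratio, which equals one under deterministic dynamics. Sarangi and Sinha (2026) compare success conditioning with updates that also use failures. We assume no bound on occupancy ratios, and our bounds are minimax over learners.

**PAC Analysis of Imitation.** For a perfect deterministic expert ($p=1$), Foster et al. (2024) obtain the horizon-free rate $\log|\mathcal H|/k$. For autoregressive generation with a verifier, Rajaraman et al. (2026) show that a curriculum turns a multiplicative coverage cost into an additive one. Closest to our question, Sriraman et al. (2026) study an expert with per-step noise. They prove an offline cost exponential in the horizon, and much smaller costs when the expert labels every state visited by the learner. We instead constrain the agent's overall success probability, and observe its actions only by giving up control. To our knowledge, the minimax exponent $p$ and the rate (1) are new.

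**Techniques.** Our efficiency condition is a reverse Hölder condition on a likelihood ratio. Power-law comparisons for such weights are classical (Izumisawa and Kazamaki, 1977; Cruz-Uribe and Neugebauer, 1995), and Lemma 1 is a martingale form of them. Switching to another policy at a random time is used in AggreVaTe (Ross and Bagnell, 2014). Goel et al. (2026) obtain horizon-free stopping rules from the disagreement of competing policies. Our alarm combines that idea with multiplicative weights (Littlestone and Warmuth, 1994), asymmetric mistake bounds (Helmbold et al., 2000), and the upweighting of dissenting hypotheses (Joshi et al., 2025). Hiding latent states behind random names is a standard device (Sekhari et al., 2021). Doubly logarithmic round complexity is familiar from batched bandits (Perchet et al., 2016).

## 3 Notations and Problem Setting

We consider a finite MDP with horizon $T$, whose states include the time step. Rewards are deterministic and positive, and the largest return is 1. A trajectory is *optimal* if its return is 1. We write $\mathrm{err}(\pi)$ for the probability that $\pi$ produces a non-optimal trajectory. Thus $1-\mathrm{err}(\pi)$ is the long-term performance of Lin and Zhou, and it lower bounds the expected return.

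**Assumption 1 (Realizable deterministic optimum).** A known finite class $\mathcal H$ of deterministic policies contains a policy $h_*$ such that a feasible trajectory is optimal if and only if $a_t=h_*(s_t)$ for all $t$.

This follows from the assumptions of Lin and Zhou (2019, Section 7): a deterministic uniformly optimal policy, and realizability.

**Definition 1 (Efficiency).** A Markov policy $\mu$ is *$p$-efficient*, for $0<p<1$, if from every state reachable under $h_*$ it agrees with $h_*$ at all remaining steps with probability at least $p$.

This is the one-episode exploration efficiency, required from every state of an optimal trajectory. An *instance* is an MDP satisfying Assumption 1 together with a $p$-efficient agent $\mu$. It is *uniform* if all optimal trajectories are equally likely under $h_*$ and all other trajectories have return $1/2$. Our lower bounds use uniform instances, so a uniformly optimal policy exists and the loss in expected return is $\mathrm{err}(\pi)/2$.

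**Definition 2 (Learner).** A learner knows $p$, $T$, $\mathcal H$ and the state and action spaces, but not the dynamics or $\mu$. It runs $R$ rounds of $k$ episodes. Before each round it fixes a randomized, history-dependent *rule* for each episode. At every step the rule either plays an action or *hands over*, after which $\mu$ plays to the end. The learner sees the trajectories and rewards after the round. Finally it outputs a policy that does not call $\mu$. This policy may be randomized and history-dependent.

A learner is *separated* if it always hands over at the first step. It is *filtered* if it sees only the optimal trajectories and which episodes produced them.

| Notation | Definition |
|---|---|
| $P_*,\ E_*$ | Law and expectation of $(s_1,\dots,s_T)$ under $h_*$ |
| $W_t$ | $\prod_{j=t}^T\mu(h_*(s_j)\mid s_j)$, with $W_{T+1}=W_\infty=1$ |
| $\sigma_h$ | First $t$ with $h(s_t)\ne h_*(s_t)$, or $\infty$ |
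| $F_h$ | The event $\{\sigma_h\le T\}$, so that $\mathrm{err}(h)=P_*(F_h)$ |
| $\Phi_r(x,T)$ | The solution of (1), for $0<x\le1$ and $T\ge1$ |

*Table 1: Notations.*

## 4 Off-policy learning with separated stages

The agent collects an optimal trajectory $\tau$ with probability $P_*(\tau)W_1(\tau)$. Under deterministic dynamics, efficiency gives $W_1\ge p$ on every optimal trajectory. Under stochastic dynamics $W_1$ can be exponentially small in $T$. The following lemma says how often it can be small.

**Lemma 1 (Filtering bias).** Let $\sigma\in\{1,\dots,T,\infty\}$ be a stopping time, possibly using an independent random seed. For every event $F\subseteq\{\sigma\le T\}$,

$$
P_*(F)\le\Bigl(\frac{E_*[W_\sigma\mathbf 1_F]}{p}\Bigr)^{p}\,P_*(\sigma\le T)^{1-p}.
$$

**Theorem 1 (Separated stages).**

(a) After $k$ episodes of $\mu$, with probability at least $1-\delta$, every $h\in\mathcal H$ consistent with the collected optimal trajectories satisfies

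$$
\mathrm{err}(h)\le\Bigl(\frac{\ln(|\mathcal H|/\delta)}{pk}\Bigr)^p .
$$

(b) For all integers $1\le d\le k$, there is a class with $|\mathcal H|=2^d$, two actions and horizon $O(\log^2(4k/d))$ such that every separated learner has expected error at least $\frac15\bigl(\frac{d}{4k}\bigr)^p$ on some uniform instance.

Appendices A and B contain the proofs. Since $p^{-p}\le e^{1/e}$, the two rates agree up to an absolute constant.

For example, take $p=0.1$ and $k=10^{12}$. With two hypotheses and a horizon below 1000, the expected error still exceeds 1%. In these instances the agent collects at least $pk-1$ *distinct* optimal trajectories on average. The number of distinct optimal samples therefore cannot replace the i.i.d. sample size in a PAC bound for general agents.

## 5 An algorithmic framework with feedback

Lemma 1 improves when the hand-over is rare. Ideally the learner would hand over only at the first mistake of its current policy $f$. It does not know that time, so we use two substitutes.

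**Guessing the time.** A uniformly random hand-over time hits the first mistake with probability $1/T$.

**Learning an alarm.** Take $n$ episodes of $f$ and parameters $\eta,\theta\in(0,1)$. Give every hypothesis weight 1. For $i=1,\dots,n$, do the following.

1. Using the current weights, define the stopping rule $\rho_i$. It is the first $t$ at which the hypotheses that disagree with $f$ somewhere on $s_1,\dots,s_t$ carry more than a fraction $\theta$ of the total weight. It is $\infty$ if there is no such $t$.
2. If episode $i$ is optimal, set to zero the weight of every hypothesis that disagrees with $f$ on it.
3. Otherwise, multiply by $1+\eta$ the weight of every hypothesis that disagrees with $f$ on it strictly before $\rho_i$.

The *alarm* is $\rho_I$, with $I$ drawn uniformly from $\{1,\dots,n\}$ at each use.

For $k\ge3$, set

$$
n=\lfloor k/3\rfloor,\qquad \gamma=\frac{\ln(5R|\mathcal H|/\delta)}{n},\qquad \Gamma=\frac{1000\gamma}{p^2},\qquad \phi_r=\Phi_r(\Gamma,T).
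$$

> **Algorithm 1: Off-policy learning with hand-over**
>
> Choose any $h_0\in\mathcal H$. For $r=1,\dots,R$:
> 1. Run $n$ episodes of $h_{r-1}$ without handing over.
> 2. Run $n$ episodes of $h_{r-1}$, handing over at uniformly random times.
> 3. Run $n$ more episodes. If $r=1$, hand over at once. Otherwise follow $h_{r-2}$ and hand over at the alarm trained in round $r-1$.
> 4. Let $h_r\in\mathcal H$ be consistent with all optimal trajectories collected so far.
> 5. Train an alarm for $h_{r-1}$ on the episodes of step 1, with $\eta=p/8$ and $\theta=\gamma/(\eta\phi_{r-1})$.

**Theorem 2 (Generalization with feedback).** If $\Gamma\le1$, then on every instance Algorithm 1 satisfies $\mathrm{err}(h_R)\le\Phi_R(\Gamma,T)$ with probability at least $1-\delta$.

Appendix C gives the proof. The bound involves neither the number of states nor the number of actions. The extreme cases of the recursion are

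$$
\Phi_R(x,1)=x^{1-(1-p)^R},\qquad \Phi_R(x,T)=x^{1-(1-p)^{\lceil R/2\rceil}}\quad\text{for }T\ge1/x. \tag{2}
$$

Since $\Gamma\ge1/k$, taking $R=2\lceil p^{-1}\ln\ln k\rceil$ gives error at most $e\Gamma$ at every horizon. Feedback thus changes the dependence of the sample complexity on $1/p$ from exponential to polynomial.

## 6 Sample Complexity and Lower Bounds

### 6.1 Joint analysis of rounds and horizon

Our main result is that both terms of (1) are necessary.

**Theorem 3 (Lower bound with feedback).** Let $R,J\ge1$ and $1\le d\le k$ be integers. Put $x=d/(16Rk)$ and $\ell=\lceil\log_2(1/x)\rceil$. There is a class with two actions, horizon $(R+1)J(\ell^2+\ell)+1$ and $\ln|\mathcal H|=O(dR\log^2(16RkJ))$ such that every $R$-round learner has expected error at least $\Phi_R(x,J)/5$ on some uniform instance.

The construction alternates two obstacles. A *corridor* is hard for the agent and trivial for the learner. A *lock* is trivial for the agent, but the learner would have to guess a key. Each corridor ends in a lock, and the pair is hidden in one of $J$ time slots. A learner that has never seen a lock cannot recognize it. It must then hand over early and let the agent face an extra corridor, or guess the slot.

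Let $\mathcal E(R,k,T,B)$ be the minimax expected error over instances, for the worst class with horizon $T$ and $\ln|\mathcal H|\le B$.

**Corollary 1 (Minimax rate).** There are absolute constants $C,C'$ with the following property. Put $\Lambda=CR\log^2(16Rk)$. If $T\ge\Lambda$ and $\Lambda\le B\le k$, then

$$
\frac{\Phi_R(B/k,T)}{320R\Lambda^2}\ \le\ \mathcal E(R,k,T,B)\ \le\ \frac{C'}{p^2}\,\Phi_R(B/k,T).
$$

Both statements are proved in Appendix D. By (2), the exponent reached in $j$ rounds at polylogarithmic horizons takes exactly $2j-1$ rounds at horizons above $k$.

### 6.2 The cost of keeping only optimal trajectories

The supervision stage of Lin and Zhou sees only successes, whereas the alarm is trained on failures as well. This difference cannot be made up by more rounds.

**Theorem 4 (Filtered learners).**

(a) Remove step 5 from Algorithm 1, and keep step 3 only in round 1. The result is a filtered learner. If $\Gamma\le1$, then with probability at least $1-\delta$ its error is at most $\min\{\Gamma^p,(T\Gamma)^{1-(1-p)^R}\}$.

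(b) Let $J\ge1$ and $1\le d\le K$ be integers. Put $x=d/(16K)$ and $\ell=\lceil\log_2(1/x)\rceil$. There is a class with two actions, horizon $J(\ell^2+\ell)+1$ and $\ln|\mathcal H|=O(d\log^2(16KJ))$ with the following property. Every filtered learner using $K$ episodes in total, in any number of rounds, has expected error at least $\frac12\min\{x^p,Jx\}$ on some uniform instance.

See Appendix E for the proof. Table 2 collects the consequences. Its last two rates are attained in $O(\log\log K)$ rounds. The lower bound in its last row is the usual $\Omega(d/\epsilon)$ sample bound for realizable classification with VC dimension $d$ (Ehrenfeucht et al., 1989).

| Learner | Minimax error after $K$ episodes |
|---|---|
| Separated | $(B/K)^p$ |
| Feedback, optimal trajectories only | $\min\{(B/K)^p,\ TB/K\}$ |
| Feedback, all trajectories | $B/K$ |

*Table 2: Rates up to polylogarithmic factors in $K$, for fixed $p$, $\ln|\mathcal H|\le B\le K$, and $B,T\ge C\log^3K$.*

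### 6.3 Random exploration

Theorem 3 relies on an unknown agent and an irrevocable hand-over. Neither restriction matters for the uniformly random agent, because the learner can simulate it. The next result therefore covers every $R$-round RL algorithm.

**Theorem 5 (Random exploration).** Fix $R$ and a rational $p\in(0,1/2)$. Put

$$
v=\frac{1-2p}{1-p},\qquad \beta=\frac{\ln(1/v)}{\ln(2/v)} .
$$

Consider the instances in which every state has one or two actions and $\mu$ is uniformly random. There is a constant $C=C(p,R)$ such that, for $k\ge3$, $T\ge C\log k$ and $C\log k\le B\le k$, their minimax error is

$$
(B/k)^{1-(1-\beta)^R}
$$

up to factors $O_{p,R}(\log k)$.

The proof is in Appendix F. At $p=1/3$ the exponent is $1-2^{-R}$. As $p\to0$ we have $\beta\sim p/\ln2$. For small $p$, full knowledge and free use of the agent therefore improve the one-round exponent by at most a constant factor.

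## 7 Conclusions

Under stochastic dynamics, the efficiency of a stationary exploration agent determines the worst-case exponent at which its optimal trajectories can be imitated. With one hand-over per episode, recursion (1) describes the best use of feedback up to polylogarithmic factors. Failed trajectories are what make a horizon-free rate near $1/K$ possible.

The results are statistical: Algorithm 1 enumerates $\mathcal H$. They require Assumption 1, so they do not cover multiple optimal actions or thresholds below the maximal return. The exact rate for a general agent when the learner may take control back remains open.

## Appendix A. Proof of Lemma 1

Put $\alpha=1/(1-p)$. For $X\in[p,1]$ and $y\in[0,1]$,

$$
y-X\le(1-X)y^\alpha. \tag{3}
$$

Indeed, both sides are affine in $X$. The case $X=1$ is clear, and the case $X=p$ is the tangent inequality $y^\alpha\ge1+\alpha(y-1)$.

Let $E_t$ denote expectation under $P_*$ given the seed and $s_1,\dots,s_t$. Let $X_t=E_tW_t$, so that $X_t\in[p,1]$. We show by backward induction that

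$$
E_t(\lambda-W_t)_+\le(1-X_t)\lambda^\alpha\qquad\text{for all }\lambda\in[0,1]. \tag{4}
$$

Both sides vanish at $t=T+1$. For $t\le T$, put $u=\mu(h_*(s_t)\mid s_t)\ge p$. Then $W_t=uW_{t+1}$ and $E_tX_{t+1}=X_t/u$.

If $\lambda\ge u$, the left side of (4) equals $\lambda-X_t$, and (3) applies. If $\lambda<u$, the induction hypothesis and (3) give

$$
E_t(\lambda-W_t)_+=u\,E_t(\lambda/u-W_{t+1})_+\le(u-X_t)(\lambda/u)^\alpha\le(1-X_t)\lambda^\alpha .
$$

This proves (4).

Let $Z=P_*(\sigma\le T)$, which we may assume positive, and let $y=P_*(F)/Z$. Summing (4) over the events $\{\sigma=t\}$ gives

$$
\lambda Zy-E_*[W_\sigma\mathbf 1_F]\le(1-p)Z\lambda^\alpha .
$$

The choice $\lambda=y^{(1-p)/p}$ yields $E_*[W_\sigma\mathbf 1_F]\ge pZy^{1/p}$, which is the claim. ∎

## Appendix B. Proof of Theorem 1

### B.1 The upper bound

**Lemma 2 (Elimination).** Run $n$ independent episodes that follow $f\in\mathcal H$ and hand over at a possibly randomized stopping time $\rho$. With probability at least $1-|\mathcal H|e^{-n\gamma}$, every $h$ consistent with the collected optimal trajectories satisfies

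$$
E_*\bigl[\mathbf 1\{\rho\le\sigma_f\}\,W_\rho\,\mathbf 1_{F_h}\bigr]\le\gamma .
$$

*Proof.* The left side is the probability that one episode is optimal and contradicts $h$. If it exceeds $\gamma$, then $h$ survives with probability at most $e^{-n\gamma}$. Take a union bound. ∎

Part (a) follows from Lemma 2 with $\rho=1$, $n=k$ and $\gamma=\ln(|\mathcal H|/\delta)/k$, and then Lemma 1 with $\sigma=1$.

### B.2 Conventions for hard instances

We specify a hard instance by its dynamics under correct play, the correct action at each state, and the agent. A wrong action leads to a failure state for the rest of the episode. Every step pays $1/(2T)$, and the last step pays an extra $1/2$ if all actions were correct. All transition probabilities will be rational.

A finite family of such instances becomes uniform after adding one step. Replace each state by the history leading to it. Let $Q$ be a common denominator of all probabilities $P_*(\tau)$ in the family. After a correct trajectory $\tau$, move to one of $QP_*(\tau)$ equally likely states $(\tau,i)$. There the correct action is 0, and the agent and all hypotheses play it.

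Every optimal trajectory now has probability $1/Q$ under $h_*$. Neither $|\mathcal H|$ nor the efficiency has changed. Taking $Q\ge k^2$ also makes the expected number of duplicate optimal trajectories in $k$ episodes less than one.

The only new observation is $i$. It is drawn after all original actions, from a law determined by $P_*(\tau)$. In each proof below, $P_*(\tau)$ is an instance-independent function of variables on which we condition: the states in Appendices B and F, and the tokens in Appendices D and E. Hence $i$ carries no further information, and we omit this step from the arguments. Longer horizons are obtained by appending deterministic steps with correct action 0.

A *corridor* with parameters $(u,v,L)$ consists of $L$ steps with correct action 0. While the episode is *active*, the agent plays 0 with probability $u$. After each correct action the episode remains active with probability $v$, and otherwise becomes inactive for good. Outside active corridor states the agent always plays correctly. If

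$$
u(1-v+vp)=p, \tag{5}
$$

then backward induction shows that the agent is $p$-efficient, however many corridors there are.

**Lemma 3 (Corridors).** Let $0<x<1$, $x^p\le q\le1$ and $L\ge\ln^2(1/x)$. There are $u\in[p,1]$ and a rational $v\in(0,1]$ satisfying (5) such that $v^L\le q$, $v^L$ is arbitrarily close to $q$, and $u^L\le2q^{(1-p)/p}$.

*Proof.* Put $\kappa=(1-p)/p$ and $y=\ln(1/q)/L$. Take a rational $v\le e^{-y}$ close to $e^{-y}$. Equation (5) gives $1/u=1+\kappa(1-v)\ge1+\kappa(1-e^{-y})$. Using $\ln(1+s)\ge s-s^2/2$ and $y-y^2/2\le1-e^{-y}\le y$, we obtain

$$
\ln(1/u)\ge\kappa y-(\kappa+\kappa^2)y^2/2\ge\kappa y-y^2/(2p^2).
$$

Since $Ly\le p\ln(1/x)$, we have $Ly^2/(2p^2)\le1/2$. Thus $u^L\le e^{1/2}q^\kappa$. ∎

### B.3 The lower bound

Put $x=d/(4k)$. The episode starts active in a corridor with $q=x^p$, $L=\lceil\ln^2(1/x)\rceil$ and $v^L\ge0.8q$. An episode that is still active after the corridor enters one of $d$ states uniformly at random. The correct actions at these states are independent uniform bits, and all other correct actions are 0. The class $\mathcal H$ lists the $2^d$ possibilities.

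The agent reaches a given one of the $d$ states with probability $(uv)^L/d\le2x/d=1/(2k)$. That state is therefore never visited with probability at least $1/2$. In that case its bit is independent of the data, and the output errs there with probability $1/2$. Summing over the states, the expected error is at least $v^L/4\ge x^p/5$. Some choice of the bits attains this average. ∎

## Appendix C. Proof of Theorem 2

### C.1 Properties of the recursion

For $r\ge0$,

$$
x\le x^p\Phi_{r-1}^{1-p}\le\Phi_r\le\Phi_{r-1}. \tag{6}
$$

This holds at $r=0$. If it holds at $r-1$, then both terms in (1) are at least $x^p\Phi_{r-1}^{1-p}\ge x$, and the first term is at most $\Phi_{r-1}$.

By (6), the second term attains the minimum when $T=1$. When $Tx\ge1$ the second term is at least $\Phi_{r-1}$, so the first attains it. This proves (2).

Induction also shows that $\Phi_r$ is nondecreasing in both arguments, and that

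$$
\Phi_r(cx,c'T)\le cc'\,\Phi_r(x,T)\qquad\text{for }c,c'\ge1,\ cx\le 1. \tag{7}
$$

### C.2 The alarm

Put $\delta'=\delta/(5R)$, so that $n\gamma=\ln|\mathcal H|+\ln(1/\delta')$. For a stopping rule $\rho$, call $\{\sigma_f<\rho\}$ a *miss* and $\{\rho\le T,\ \sigma_f=\infty\}$ a *false alarm*.

**Lemma 4 (Alarm).** Suppose $\mathrm{err}(f)\le\phi$ and $\phi\ge\Gamma$. Take $\eta=p/8$ and $\theta=\gamma/(\eta\phi)$. With probability at least $1-2\delta'$, the alarm satisfies

$$
P_*(\text{miss})\le128\gamma/p,\qquad P_*(\text{false alarm})\le p\phi .
$$

*Proof.* Note that $\theta\le8p/1000<1$. Both events depend only on the states up to time $\sigma_f$, so they have the same probabilities under $f$ as under $P_*$.

The weight of $h_*$ is never set to zero, and it is multiplied by $1+\eta$ at every miss. A failed episode multiplies the total weight by at most $1+\eta\theta$. A false alarm multiplies it by at most $1-\theta$. Other episodes do not increase it.

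For episode $i$ and rule $\rho_i$, define

$$
Y_i=\tfrac\eta2\mathbf 1\{\text{miss}\}+\theta\,\mathbf 1\{\text{false alarm}\},\qquad Y_i'=\eta\theta\,\mathbf 1\{\text{failure}\}.
$$

Compare the final weight of $h_*$ with the final total weight, and use $\ln(1+\eta)\ge\eta/2$. This gives

$$
\sum_iY_i\le\ln|\mathcal H|+\sum_iY_i'.
$$

Both variables lie in $[0,1]$. Let $\bar Y_i$ be the mean of $Y_i$ given the earlier episodes. The conditional mean of $Y_i'$ is at most $\eta\theta\phi=\gamma$. On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp\sum_i(\bar Y_i/2-Y_i)$ and $\exp\sum_i(Y_i'-2\gamma)$ have mean at most one. By Markov's inequality, with probability at least $1-2\delta'$,

$$
\sum_i\bar Y_i\le2\sum_iY_i+2\ln(1/\delta'),\qquad \sum_iY_i'\le2n\gamma+\ln(1/\delta').
$$

Together these give $\sum_i\bar Y_i\le8n\gamma$. Dividing by $n$,

$$
\tfrac\eta2P_*(\text{miss})+\theta P_*(\text{false alarm})\le8\gamma,
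$$

and both bounds follow. ∎

### C.3 The induction

In each round, apply Lemma 2 to the three groups of episodes and Lemma 4 to the alarm, conditionally on earlier rounds. The total failure probability is at most $5R\delta'=\delta$. Outside these failure events we show $\mathrm{err}(h_r)\le\phi_r$ by induction. The case $r=0$ is trivial.

**Steps 1 and 2.** Let $f=h_{r-1}$. Step 1 gives $P_*(F_{h_r}\setminus F_f)\le\gamma$. Step 2 gives $E_*[W_{\sigma_f}\mathbf 1_{F_{h_r}\cap F_f}]\le T\gamma$. By Lemma 1,

$$
\mathrm{err}(h_r)\le\gamma+(T\gamma/p)^p\,\mathrm{err}(h_{r-1})^{1-p}. \tag{8}
$$

**Step 3.** For $r=1$, Lemmas 1 and 2 give $\mathrm{err}(h_1)\le(\gamma/p)^p\le\Gamma^p$.

For $r\ge2$, let $f=h_{r-2}$ and let $\rho$ be its alarm. Put $\sigma=\rho$ if $\rho\le\sigma_f$, and $\sigma=\infty$ otherwise. This is a stopping time. If $\sigma\le T$, then either $f$ fails or the alarm is false, so $P_*(\sigma\le T)\le(1+p)\phi_{r-2}$.

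Split $F_{h_r}$ according to whether there is a miss, $\rho=\sigma_f=\infty$, or $\sigma\le T$. Bound the first part by Lemma 4, the second by Lemma 2, and the third by Lemmas 2 and 1. The result is

$$
\mathrm{err}(h_r)\le129\gamma/p+(\gamma/p)^p\bigl((1+p)\phi_{r-2}\bigr)^{1-p}. \tag{9}
$$

**Absorbing the additive terms.** Hölder's inequality gives $c+A^pZ^{1-p}\le(A+c)^p(Z+c)^{1-p}$. By (6), the additive terms in (8) and (9) are at most $p\Gamma\le p\phi_j$ for every $j$. Using $1+s\le e^s$, the right sides of (8) and (9) are therefore at most

$$
(2eT\gamma/p)^p\phi_{r-1}^{1-p}\le(T\Gamma)^p\phi_{r-1}^{1-p}
\qquad\text{and}\qquad
(130e^2\gamma/p)^p\phi_{r-2}^{1-p}\le\Gamma^p\phi_{r-2}^{1-p}.
$$

The smaller of the two final bounds is $\phi_r$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

### D.1 The construction

Put $z_j=\Phi_j(x,J)$, $q_j=z_j/z_{j-1}$ and $L=\ell^2$. By (6), $x^p\le q_j\le1$. For $j=0,\dots,R$, take $(u_j,v_j)$ from Lemma 3 with $q=q_j$, so that $\prod_jv_j^L\ge0.8z_R$.

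Time is divided into stages $0,\dots,R$. Each stage has $J$ slots of $L+\ell$ steps. We describe the *script* of an episode, meaning its course under correct play. The script can be drawn independently of the actions, and the episode follows it until the first wrong action.

- The script picks a copy $b\in\{1,\dots,d\}$ uniformly and starts active.
- On entering stage $j$, an active script picks a uniform slot $I_j$.
- The first $L$ steps of that slot are a corridor with parameters $(u_j,v_j,L)$.
- If the script is still active after the corridor, the remaining $\ell$ steps of the slot are *lock $j$*.

Each step carries a *token*. At step $i$ of lock $j$ it is the lock token $\langle j,i\rangle$. At every other step it is an ordinary token $(\iota,\nu)$. Here $\iota=I_j$ if the script is active in the current stage $j$, and $\iota=0$ otherwise. The serial number $\nu$ is drawn afresh and uniformly from $\{1,\dots,N\}$, where $N=\lceil RkT^2/x\rceil$. The pair (time, token) is a Markov chain, and there are $M=(R+1)\ell+(J+1)N$ tokens.

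An instance is given by two secrets for each copy $b$:

- a bijection $\psi_b$ from tokens to *names* $\{1,\dots,M\}$;
- a key in $\{0,1\}^\ell$ for each lock.

The state is $(b,t,\psi_b(\text{token}))$. The correct action is the corresponding key bit at a lock token, and 0 elsewhere. The agent errs only in active corridor states, so it is $p$-efficient by (5).

Let $\mathcal H$ contain every policy that, in each copy, plays 1 on a set of at most $(R+1)\ell$ names and 0 elsewhere. It contains $h_*$, and

$$
\ln|\mathcal H|\le d(R+1)\ell\ln(M+1)=O(dR\log^2(16RkJ)).
$$

We draw all secrets uniformly and independently. It suffices to bound the average error, and we may fix the learner's random seeds.

### D.2 One episode

The *record* consists of all trajectories from earlier rounds, together with the tokens of the visited states. All secrets consistent with a record give it the same likelihood. Given the record, $\psi_b$ is therefore uniform subject to the recorded token-name pairs. The keys of unvisited locks are uniform and independent of it.

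**Lemma 5 (One new lock per round).** Let $0\le j<R$, and fix a record in which lock $j$ of copy $b$ is unvisited. Under any rule, a new episode reaches lock $j+1$ of copy $b$ with probability at most $8x/d$.

*Proof.* The episode must enter stage $j$ in copy $b$, active and without a wrong action. This has probability at most $z_{j-1}/d$. Condition on such a prefix and add it to the record. Lock $j$ is still unvisited.

Call the script *fresh* if its ordinary tokens in stage $j$ differ from each other and from all recorded tokens. It fails to be fresh with probability at most $T\cdot RkT/N\le x$.

Given any fresh script, all of its stage-$j$ tokens, including any lock tokens, are distinct and unrecorded. Their names thus form a uniformly random sequence of distinct unused names. This law is the same for all fresh scripts.

Feed these names to the rule as though all its actions were correct. This defines a *plan* for stage $j$: a hand-over time, if any, and the actions before it. Given a fresh script, the plan is independent of the key of lock $j$, and its law does not depend on the script. The real episode follows the plan until a hand-over or a wrong action.

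For each slot $i$, the probability that $I_j=i$ and the script reaches lock $j+1$ is at most $q_jq_{j+1}/J$. For fresh scripts there are three cases. The bounds below include the factor $z_{j-1}$ and omit the factor $1/d$.

*Case 1: the hand-over precedes slot $I_j$, possibly in an earlier stage.* The agent must pass corridors $j$ and $j+1$. By Lemma 3 and the first term of (1), the contribution is at most

$$
z_{j-1}\,q_jq_{j+1}(u_ju_{j+1})^L\le4z_{j-1}(z_{j+1}/z_{j-1})^{1/p}\le4x .
$$

*Case 2: the hand-over occurs during slot $I_j$.* The probabilities that the plan hands over in slot $i$ sum to at most one over $i$. The agent must then pass corridor $j+1$. By Lemma 3 and the second term of (1), the contribution is at most

$$
z_{j-1}\,\frac{q_jq_{j+1}}{J}\,u_{j+1}^L\le\frac2J\,z_j(z_{j+1}/z_j)^{1/p}\le2x .
$$

*Case 3: there is no hand-over by the end of slot $I_j$.* The planned actions must match the whole key. The contribution is at most $2^{-\ell}\le x$.

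Adding $x$ for scripts that are not fresh gives $8x$. ∎

### D.3 All rounds

Fix a copy $b$. Let $G_r$ be the event that its lock $r$ is unvisited after $r$ rounds. The event $G_0$ always holds.

On $G_{r-1}$, lock $r$ is also unvisited after $r-1$ rounds, because it lies behind lock $r-1$. Lemma 5 applies separately to each episode of round $r$, since the rules are fixed before the round. Hence

$$
\Pr(G_{r-1}\setminus G_r)\le8kx/d=1/(2R),
$$

and $\Pr(G_R)\ge1/2$.

On $G_R$, the output is independent of the key of lock $R$. It therefore fails with probability at least $1/2$ on a script that reaches this lock. Such scripts have probability at least $0.8z_R/d$. Summing over the copies gives expected error at least $z_R/5$. This proves Theorem 3. ∎

### D.4 Proof of Corollary 1

For the upper bound, take $\delta=1/k$. When $C$ is large, $\ln(5Rk)\le B$ and $n\ge k/5$, so $\Gamma\le10^4B/(p^2k)$. If $\Gamma\le1$, the expected error is at most $\Phi_R(\Gamma,T)+1/k$, and (6) and (7) give the claim. If $\Gamma>1$, then $\Phi_R(B/k,T)\ge B/k>10^{-4}p^2$, and the claim is trivial.

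For the lower bound, use Theorem 3 with $d=\lfloor B/\Lambda\rfloor$ and $J=\min\{\lfloor T/\Lambda\rfloor,\lceil1/x\rceil\}$. Since $J\le16Rk$, a large $C$ ensures that $\ln|\mathcal H|\le B$ and that the horizon is at most $T$. By (2), $\Phi_R(x,J)=\Phi_R(x,\lfloor T/\Lambda\rfloor)$. Finally, $B/k\le32R\Lambda x$ and $T\le2\Lambda\lfloor T/\Lambda\rfloor$, so (7) gives

$$
\Phi_R(B/k,T)\le64R\Lambda^2\,\Phi_R(x,J).\qquad∎
$$

## Appendix E. Proof of Theorem 4

**Part (a).** The hypothesis $h_R$ is consistent with the episodes of step 3 in round 1, so its error is at most $\Gamma^p$. The second bound is trivial if $T\Gamma>1$. Otherwise put $\phi_r'=(T\Gamma)^{1-(1-p)^r}\ge\Gamma$. Inequality (8) and the absorption argument of Appendix C.3 give $\mathrm{err}(h_r)\le(T\Gamma)^p(\phi'_{r-1})^{1-p}=\phi'_r$ by induction.

**Part (b).** Use the construction of Appendix D.1 with a single stage, corridor ratio $q=x^p$, and $N=\lceil KT^2/x\rceil$. Put $z=\min\{x^p,Jx\}$. Let the script start active with a rational probability $\zeta\le z/x^p$, and inactive otherwise. Choose $\zeta$ and $v$ so that $\zeta v^L\ge0.8z$.

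Fix a copy $b$. Couple the real run with a *null run* that uses the same randomness, but reports as failed every episode whose script reaches the lock of copy $b$. A filtered learner receives the same information in both runs until the first episode that passes this lock.

The null run never uses the key of this lock or the names of its tokens. Condition on its earlier scripts, the names it has used, and what it has reported. The unused names and the key are still uniform, so the argument of Lemma 5 applies to the rule it chooses next. Apart from the factor $1/d$, the probability that this rule would pass the lock has four contributions:

- at most $\zeta(uv)^L\le2x$ from a hand-over before the chosen slot;
- at most $z/J\le x$ from a hand-over during that slot;
- at most $2^{-\ell}\le x$ from guessing the key;
- at most $x$ from scripts that are not fresh.

The runs therefore differ with probability at most $5Kx/d=5/16$.

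The null output is independent of the key. On an independent test script that reaches the lock, it passes with probability at most $2^{-\ell}\le1/16$. The real output thus fails on such a script with probability at least $5/8$. Summing over the copies gives expected error at least $\frac58\cdot0.8z=z/2$. ∎

## Appendix F. Proof of Theorem 5

**Upper bound.** Let $D_t$ count the two-action states among $s_t,\dots,s_T$, so that $W_t=2^{-D_t}$. In the notation of Appendix A, we claim that for all integers $j\ge0$,

$$
E_t\mathbf 1\{D_t>j\}\le2v^j(1-X_t). \tag{10}
$$

For $j=0$ this follows from $1-W_t\ge\frac12\mathbf 1\{D_t>0\}$. For $j\ge1$, use backward induction from $t=T+1$, where both sides vanish. At a one-action state, average the bound at time $t+1$. At a two-action state, the left side is at most $2v^{j-1}(1-2X_t)$. Since $X_t\ge p$, we have $1-2X_t\le v(1-X_t)$, which proves (10).

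Suppose that $F\subseteq\{\sigma\le T\}$, $E_*[W_\sigma\mathbf 1_F]\le A$ and $P_*(\sigma\le T)\le Z$. By (10), $P_*(F)\le2^jA+2v^jZ$. If $A\le Z$, the choice $j=\lceil\ln(Z/A)/\ln(2/v)\rceil$ gives

$$
P_*(F)\le4A^\beta Z^{1-\beta}. \tag{11}
$$

If $A>Z$, then (11) is trivial.

Run steps 1, 2 and 4 of Algorithm 1 with one change. In step 2, hand over at the $i$-th two-action state, where $i$ is uniform in $\{1,\dots,j_0\}$ and $j_0=\lceil\ln k/\ln(1/v)\rceil$.

A first mistake occurs at a two-action state. By (10), it occurs after the $j_0$-th such state with probability at most $2/k\le2\gamma$. Repeating the proof of (8) with (11) in place of Lemma 1 gives

$$
\mathrm{err}(h_r)\le3\gamma+4(j_0\gamma)^\beta\,\mathrm{err}(h_{r-1})^{1-\beta}.
$$

If $j_0\gamma\le1$, induction yields $\mathrm{err}(h_R)\le7^R(j_0\gamma)^{1-(1-\beta)^R}$ with probability at least $1-\delta$. Otherwise this bound is trivial. Take $\delta=1/k$.

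**Lower bound.** Put $x=d/(2Rk)$ and $n_0=0$. Let $n_r$ be the least integer $n_r\ge n_{r-1}$ with $v^{n_r}2^{-(n_r-n_{r-1})}\le x$.

An episode starts at depth 0 of one of $d$ chains, chosen uniformly. Each chain has two-action states at depths $0,\dots,n_R$, whose correct actions are independent uniform bits. After a correct action the episode moves one level deeper with probability $v$. Otherwise, and after the last depth, it moves to one-action states for good. Equation (5) holds with $u=1/2$, so the random agent is $p$-efficient. The class $\mathcal H$ lists all choices of the bits.

Fix a chain. If depth $n_{r-1}$ is unvisited before round $r$, then all bits from that depth on are still uniform. An episode of round $r$ then reaches depth $n_r$ of this chain with probability at most $x/d$. By a union bound over the $Rk$ episodes, depth $n_R$ is never visited with probability at least $1/2$. As in Appendix B.3, the expected error is at least $v^{n_R}/4$.

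Put $z_r=v^{n_r}$ and $x'=vx/2$. We show by induction that $z_r\ge(x')^\beta z_{r-1}^{1-\beta}\ge x'$. If $n_r=n_{r-1}$, this follows from $z_{r-1}\ge x'$. Otherwise, minimality of $n_r$ gives $z_{r-1}(v/2)^{n_r-n_{r-1}}>x'$, and the claim follows from $v=(v/2)^\beta$.

Hence $z_R\ge(x')^{1-(1-\beta)^R}$ and $n_R=O_{p,R}(\log k)$. Taking $d=\lfloor B/(C\log k)\rfloor$ with $C$ large meets the constraints on $\ln|\mathcal H|$ and on the horizon, and gives the stated rate. ∎
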